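# Large Balanced Networks Can Be Efficient: The Chernoff–Stein Exponent of Observational Social Learning

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Agents in a network repeatedly apply Bayes' rule to private signals and average the result linearly with their neighbors' beliefs. False beliefs then decay no faster than those of the best-informed agent acting alone, which suggests that large societies waste almost all of their information. We measure that information directly, by the Chernoff–Stein exponent of the best threshold test on one agent's current belief. Signals are finite-valued and conditionally independent, and time tends to infinity on a fixed network. Our main theorem covers every undirected planar network, and more generally every undirected network excluding a fixed minor, with comparable centralities and self-reliances bounded below. If each of the $n$ agents has signals of strength at least $\delta$, the exponent is at least $n e^{-C/\delta^2}$. With comparably informed agents, one belief thus retains a fraction of a central observer's information that does not shrink with $n$. The bound is optimal up to the constant $C$. For weak binary signals, the fraction is $O(1/n)$ on expanders, on lattices of dimension three or more, and under a common opinion leader. On any strongly connected graph, weights tuned to the signals and the test bring the fraction arbitrarily close to one.**

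## I. Introduction

A society observes far more than any of its members. How much of this evidence reaches the opinion of a single member, and how does the answer depend on who listens to whom? Molavi and Jadbabaie [1] posed these questions for the model of [2], in which each agent averages her own Bayesian posterior with the beliefs of her neighbors. They compared the rate at which false beliefs vanish with the Chernoff–Stein exponent of a central observer. The first quantity is at most the information of a single agent, while the second is the sum over all agents. They concluded that large balanced networks are always inefficient and that efficiency requires a well-informed opinion leader.

The two sides of this comparison measure different things. The decay rate of a belief measures the confidence of its holder, whereas the Chernoff–Stein exponent measures the reliability of a test. Scala *et al.* [3] point out that decay rates can be changed at will by rescaling beliefs, with no effect on decisions. We therefore apply the central observer's criterion to the agents as well. An agent decides by comparing her current belief with a threshold, and we call her best Chernoff–Stein exponent the *detection exponent*. The update rule is unchanged.

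The paper makes three contributions. All of them assume finite, conditionally independent signals and concern the long-run behavior of a fixed network.

First, every balanced undirected planar network aggregates a constant fraction of its information (Theorem 1). Suppose that self-reliances are bounded below and that each agent's signal distributions under the two states tested differ by at least $\delta$ in total variation. Then the detection exponent is at least $ne^{-C/\delta^2}$. This holds for every $\delta>0$, with no assumption on degrees, volume growth or mixing, and it extends to graphs that exclude any fixed minor.

Second, the theorem is sharp in two respects (Theorem 2 and Corollary 2). The dependence on $\delta$ cannot be improved beyond the constant $C$, and the restriction on the graph cannot be dropped. With sufficiently weak, identical binary signals, complete networks, expanders and lattices of dimension at least three retain only a fraction $O(1/n)$. The same is true when everyone gives a fixed weight to one leader.

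Third, linear averaging need not lose any information in the exponent (Theorem 3). On every strongly connected graph, weights chosen for the given signals and pair of states come arbitrarily close to the central observer. For identical signals and bounded degrees, high self-reliance achieves this uniformly in $n$.

Earlier analyses of linear averaging concern the decay rate. It is bounded in [1], [4], and compared unfavorably with that of log-linear rules in [5], [6]. Kayaalp *et al.* [6] identify it with a Lyapunov exponent for a diffusion variant of the rule. Log-linear rules with doubly stochastic weights are known to attain centralized error exponents; see [3], [5]. We know of no earlier error exponent for the linear rule that grows with $n$. The mechanism behind our lower bounds resembles the one-bit unanimity tests of Han [7].

The proof of Theorem 1 treats the Lyapunov exponent as the free energy of a directed polymer. On the square lattice this free energy is well understood, through work of Lacoin [8], Berger and Lacoin [9], and Berger and Nakajima [10]. The bounds for more general graphs in [11], [12] need uniform heat kernel estimates with spectral dimension below two, and [11, Remark 2.20] leaves dimension two untreated. Finite planar graphs include this borderline case and need not satisfy any uniform estimates. Our argument handles them without the usual coarse graining. Its geometric part builds on the conformal methods of [13]–[16].

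## II. Model

### A. Environment

The set of agents is $\mathcal N=\{1,\dots,n\}$, and the state lies in a finite set $\Theta$. In each period $t\ge1$, agent $i$ sees a signal $\omega_{i,t}$ from a finite set. Given the state $\theta$, her signals are i.i.d. with strictly positive likelihood $\ell_i(\cdot|\theta)$. We write $\mathbb P^\theta$ and $\mathbb E^\theta$ for probability and expectation in state $\theta$.

A *network* is a stochastic matrix $A=(a_{ij})$. Agent $j\ne i$ is a neighbor of $i$ if $a_{ij}>0$, and $a_{ii}$ is the *self-reliance* of $i$.

### B. Belief Update

Let $\mu_{i,t}$ be the belief of agent $i$, and let $m_{i,t}(\cdot)=\sum_\theta\ell_i(\cdot|\theta)\mu_{i,t}(\theta)$ be her forecast. Beliefs evolve according to

$$
\mu_{i,t+1}(\theta)=a_{ii}\,\mu_{i,t}(\theta)\frac{\ell_i(\omega_{i,t+1}|\theta)}{m_{i,t}(\omega_{i,t+1})}+\sum_{j\ne i}a_{ij}\,\mu_{j,t}(\theta). \tag{1}
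$$

### C. Information

Fix two states $\theta\neq\theta'$ for the rest of the paper, and put

$$
x_{i,t}=\mu_{i,t}(\theta'),\qquad L_{i,t}=\frac{\ell_i(\omega_{i,t}|\theta')}{\ell_i(\omega_{i,t}|\theta)}.
$$

The *information* of agent $i$ is $\mathcal I_i=D_{\rm KL}(\ell_i(\cdot|\theta)\|\ell_i(\cdot|\theta'))$, and $\mathcal I_{\rm soc}=\sum_i\mathcal I_i$. Her *signal strength* $\delta_i$ is the total variation distance between the same two distributions.

Our negative results use *binary signals of strength* $\delta\in(0,1/3]$. By this we mean that $\Theta=\{\theta,\theta'\}$ and that every signal takes values $\pm1$, with mean $\delta$ under $\theta$ and $-\delta$ under $\theta'$. In that case $\delta_i=\delta$ and $2\delta^2\le\mathcal I_i\le3\delta^2$.

## III. Assumptions

The following conditions are in force in every statement below.

*Assumption 1:* The network is strongly connected, and $a_{ii}>0$ for all $i$.

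Hence there is a unique probability vector $\pi>0$ with $\pi A=\pi$, the vector of eigenvector centralities.

*Assumption 2:* All priors have full support, and for any two states some agent has different signal distributions under them.

By [2], Assumptions 1 and 2 imply that $\mu_{i,t}(\theta)\to1$ for all $i$, $\mathbb P^\theta$-almost surely.

*Assumption 3:* Given the state, signals are independent across agents.

This assumption is not made in the model of [1]. It ensures that the benchmark $\mathcal I_{\rm soc}$ used there is the optimal Chernoff–Stein exponent of an observer who sees every signal.

## IV. Learning and Detection

Let $M_t=A+\operatorname{diag}\big(a_{ii}(L_{i,t}-1)\big)$. By the Furstenberg–Kesten theorem [17], the limit

$$
-\rho=\lim_{t\to\infty}\frac1t\log\|M_t\cdots M_1\|=\inf_t\frac1t\,\mathbb E^\theta\log\|M_t\cdots M_1\| \tag{2}
$$

exists $\mathbb P^\theta$-almost surely and in mean. Here $\|\cdot\|$ denotes the Euclidean norm or its operator norm. We call $\rho$ the *rate of learning*. The next statement, a variant of [6, Theorem 3], justifies the name.

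**Proposition 1:** There is a constant $C_0$, depending on the network, likelihoods and priors, such that $x_{j,t}\le C_0x_{i,t}$ for all $i,j,t$. Moreover, $t^{-1}\log x_{i,t}\to-\rho$ for all $i$, $\mathbb P^\theta$-almost surely.

*Proof:* By (1), $x_t=\tilde M_tx_{t-1}$, where $\tilde M_t$ is $A$ with its $i$th diagonal entry multiplied by $\ell_i(\omega_{i,t}|\theta')/m_{i,t-1}(\omega_{i,t})$. These factors are bounded away from zero and infinity. So, by Assumption 1, are the entries of any product of $n$ consecutive matrices $\tilde M_t$. Since $x_0>0$, the first claim follows.

Under $\mathbb P^\theta$ we have $m_{i,t}\to\ell_i(\cdot|\theta)$, so the ratios of corresponding nonzero entries of $\tilde M_t$ and $M_t$ tend to one. Hence $x_t$ and $M_t\cdots M_1x_0$ agree entrywise up to factors $e^{o(t)}$. ∎

Suppose agent $i$ declares $\theta$ at time $t$ if $x_{i,t}\le c_t$, and declares $\theta'$ otherwise. A deterministic sequence $(c_t)$ is *admissible* if $\mathbb P^\theta(x_{i,t}\le c_t)\to1$. Define the *detection exponent* and the *efficiency* by

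$$
J=\sup_{(c_t)\text{ admissible}}\ \liminf_{t\to\infty}-\frac1t\log\mathbb P^{\theta'}(x_{i,t}\le c_t),\qquad \operatorname{eff}=\frac{J}{\mathcal I_{\rm soc}}.
$$

All our bounds hold for every agent, so we suppress $i$. The exponent is unchanged by increasing transformations of the belief, and the Chernoff–Stein lemma gives $\operatorname{eff}\le1$.

Proposition 1 has two consequences for every $\epsilon>0$. The sequence $c_t=e^{-(\rho-\epsilon)t}$ is admissible, and every admissible sequence eventually exceeds $e^{-(\rho+\epsilon)t}$.

## V. Bounds on the Detection Exponent

An average of positive numbers is very small only if all of them are. One agent can therefore be confidently wrong only when the whole network is. The following bound quantifies how unlikely that is.

**Proposition 2:** Let $\alpha^*=\max_i\pi_ia_{ii}$. Then

$$
J\ \ge\ \max\Big\{\frac{\rho}{\alpha^*},\ \ n\rho+\sum_i\log a_{ii}\Big\}. \tag{3}
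$$

*Proof:* Let $P=(p_{ij})$ be a stochastic matrix that vanishes wherever $A$ does. Let $q\ge0$ satisfy $qP=q$ and $q_ip_{ii}\le1$ for all $i$. Put

$$
D_i=\sum_jp_{ij}\log\frac{p_{ij}}{a_{ij}},\qquad \zeta_i=\frac{m_{i,t}(\omega_{i,t+1})}{\ell_i(\omega_{i,t+1}|\theta')},\qquad Y_t=\prod_ix_{i,t}^{-q_i}.
$$

The weighted inequality of arithmetic and geometric means, applied to (1), gives

$$
x_{i,t+1}\ge e^{-D_i}\zeta_i^{-p_{ii}}\prod_jx_{j,t}^{p_{ij}},\qquad\text{so}\qquad Y_{t+1}\le e^{\sum_iq_iD_i}\,Y_t\prod_i\zeta_i^{q_ip_{ii}}.
$$

Under $\mathbb P^{\theta'}$ and given the past, the $\zeta_i$ are independent with mean one. Their exponents lie in $[0,1]$, so the last product has conditional mean at most one. Thus $e^{-t\sum_iq_iD_i}Y_t$ is a supermartingale.

On the event $x_{i,t}\le c_t$ we have $Y_t\ge(C_0c_t)^{-\sum_jq_j}$. Markov's inequality with $c_t=e^{-(\rho-\epsilon)t}$ and $\epsilon\downarrow0$ yields $J\ge\sum_iq_i(\rho-D_i)$. Take first $(P,q)=(A,\pi/\alpha^*)$ and then $(P,q)=(\mathrm{Id},\mathbf 1)$. ∎

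In [1], $\alpha^*$ is the largest efficiency a network can have. In (3) it appears in the denominator: a small $\alpha^*$ means that beliefs understate the evidence behind them. This gain is also available to a test that treats the two states symmetrically.

**Corollary 1:** Let $|\Theta|=2$ and $\rho>0$. An agent stops when her belief in one state first falls to a level $\epsilon$, and declares the other state. One can choose $\epsilon=\epsilon(p)$ so that both error probabilities are at most $p$ and, $\mathbb P^\theta$-almost surely as $p\to0$, she stops by time $(1+o(1))(\alpha^*/\rho)\log(1/p)$.

*Proof:* For $P=A$, the process $Y_t$ is itself a supermartingale. The maximal inequality bounds the error under $\theta'$ by $Y_0(C_0\epsilon)^{1/\alpha^*}$, and the same argument applies with the states exchanged. Take $\epsilon$ to be a small constant times $p^{\alpha^*}$, and apply Proposition 1. ∎

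For upper bounds we change the law of the signals. For any laws $Q,Q'$ and event $F$, data processing gives

$$
D_{\rm KL}(Q\|Q')\ge Q(F)\log\frac1{Q'(F)}-\log2. \tag{4}
$$

Let $Q_t$ be laws for the first $t$ signal profiles such that $Q_t(x_{i,t}\le e^{-(\rho+\epsilon)t})\to1$ for some $\epsilon>0$. Then (4) implies

$$
J\le\liminf_{t\to\infty}t^{-1}D_{\rm KL}(Q_t\|\mathbb P^{\theta'}). \tag{5}
$$

With two states, Bayes' rule multiplies the odds $z_{i,t}=x_{i,t}/(1-x_{i,t})$ by the likelihood ratio. Odds are convex in beliefs, so, entrywise,

$$
x_t\le z_t\le M_tz_{t-1}. \tag{6}
$$

Finally, suppose a binary signal of strength $\delta$ is drawn from the law $Q$ with mean $m$. A direct computation and the bound $D_{\rm KL}\le\chi^2$ give

$$
\mathbb E_QL=1-\frac{2\delta(m-\delta)}{1-\delta^2},\qquad D_{\rm KL}(Q\|\ell_i(\cdot|\theta'))\le\frac{(m+\delta)^2}{1-\delta^2}. \tag{7}
$$

**Proposition 3:** If signals are binary and $a_{ii}\ge a$ for all $i$, then $J\le11n\rho/a$.

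*Proof:* If $\rho\ge a\delta^2$, use $J\le\mathcal I_{\rm soc}\le3n\delta^2$. Otherwise choose $\epsilon>0$ with $\rho+\epsilon<a\delta^2$, and set $\tau=\lceil(\rho+\epsilon)t/(a\delta^2)\rceil$. Under $Q_t$, signals follow $\mathbb P^{\theta'}$ until time $t-\tau$ and are independent with mean $2\delta$ afterwards.

By symmetry and Proposition 1, $\max_jz_{j,t-\tau}\le e^{(\rho+\epsilon/2)t}$ with probability tending to one. On this event, (6) and (7) bound the conditional mean of $z_{i,t}$ by

$$
(1-2a\delta^2)^\tau e^{(\rho+\epsilon/2)t}\le e^{-(\rho+3\epsilon/2)t}.
$$

By Markov's inequality, (5) applies. By (7), $D_{\rm KL}(Q_t\|\mathbb P^{\theta'})\le11n\delta^2\tau$. Let $\epsilon\downarrow0$. ∎

## VI. Network Topology and Efficiency

A network is *undirected* if $\pi_ia_{ij}=\pi_ja_{ji}$, and *$b$-balanced* if $\pi_i\le b\pi_j$, for all $i,j$. A symmetric matrix $A$ has both properties with $b=1$. On a graph of maximum degree $k$, agents who have a common self-reliance and weight their neighbors equally form such a network with $b=k$.

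In a $b$-balanced network $\alpha^*\le b/n$. For binary signals and self-reliances at least $a$, Propositions 2 and 3 therefore give

$$
n\rho/b\le J\le11n\rho/a.
$$

A growing balanced society thus stays efficient exactly when its rate of learning stays bounded away from zero. This is where topology enters.

### A. Planar and Minor-Free Networks

A minor of a graph is obtained by deleting vertices and by deleting or contracting edges. Planar graphs have no $K_5$ minor. Graphs of bounded genus or bounded treewidth also exclude some complete graph $K_h$.

**Theorem 1:** For all $h\ge3$, $a\in(0,1)$ and $b\ge1$ there is a constant $C=C(h,a,b)$ with the following property. Let $A$ be undirected and $b$-balanced, with all self-reliances at least $a$, and suppose its graph has no $K_h$ minor. If $\delta_i\ge\delta>0$ for all $i$, then

$$
\rho\ge e^{-C/\delta^2}\qquad\text{and}\qquad J\ge n\,e^{-C/\delta^2}.
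$$

In particular, $\operatorname{eff}\ge e^{-C/\delta^2}/\max_i\mathcal I_i$, whatever the number of agents.

The proof uses two lemmas, which are proved in the Appendix. Let $B^{\circ s}$ denote the entrywise $s$th power of a matrix $B$, and consider the condition

$$
\big\|(A^t)^{\circ4/5}\big\|\le\Gamma\,(t+1)^{1/5}\qquad\text{for all }t\ge0. \tag{8}
$$

If $A^t$ averaged uniformly over disjoint groups of size $m$, the left side would equal $m^{1/5}$. So (8) says, in a spectral sense, that $t$ rounds of averaging spread an opinion over only $O(t)$ agents.

**Lemma 1:** Suppose $A$ satisfies (8), and $a_{ii}\ge a\in(0,1)$ and $\delta_i\ge\delta>0$ for all $i$. Then $\rho\ge1/N$, where $N=\lceil\exp(4(2\Gamma)^5(9/a)^6/\delta^2)\rceil$.

**Lemma 2:** Every undirected $b$-balanced network whose graph has no $K_h$ minor satisfies (8) with $\Gamma=\Gamma(h,b)$.

*Proof of Theorem 1:* The two lemmas give the bound on $\rho$, and Proposition 2 gives $J\ge n\rho/b$. Since $\delta\le1$, the factor $b$ can be absorbed into $C$. ∎

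With two states, Corollary 1 shows that a single agent in such a network reaches error probability $p$ in time at most $(1+o(1))e^{C/\delta^2}\log(1/p)/n$ as $p\to0$. A centralized sequential probability ratio test has the same dependence on $n$ and $p$.

Large balanced networks are also wise in the sense of Golub and Jackson [18], since all centralities vanish. The conflict between wisdom and efficiency described in [1] can therefore be avoided when efficiency is measured by $J$.

### B. Examples of Inefficiency

We first bound the rate of learning from above. The idea of testing normalized weights against a Green function comes from the polymer literature; see [19].

**Proposition 4:** Let $A$ be symmetric, let signals be binary, and let $T\ge1$. Put $G=\sum_{k=0}^{T-1}A^{2k}$ and $g=\max_iG_{ii}$. If $\delta^2g\le1/170$, then

$$
\rho\le10\,\delta^2\max_i(A^{2T})_{ii}.
$$

*Proof:* Work under $\mathbb P^\theta$. We have $L_{i,t}\ge1/2$ and $\sigma^2:=\operatorname{Var}L_{i,t}\le5\delta^2$. Let $p_t$ be $M_t\cdots M_1\mathbf 1$ normalized to sum to one. Given $p_t=p$,

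$$
p_{t+1}=\frac{M_{t+1}p}{1+\Delta},\qquad\Delta=\sum_ia_{ii}p_i(L_{i,t+1}-1)\ge-\tfrac12.
$$

Here $\mathbb E\Delta=0$ and $\mathbb E\Delta^2\le\sigma^2\|p\|^2$. For $u\ge-1/2$ we have $\log(1+u)\ge u-u^2$ and $(1+u)^{-2}\le1-2u+8u^2$. Hence

$$
-\mathbb E\log(1+\Delta)\le\sigma^2\|p\|^2,\qquad\mathbb E(1+\Delta)^{-2}\le1+8\sigma^2\|p\|^2. \tag{9}
$$

Let $V(p)=p^\top Gp$. Since $G$ is positive semidefinite, $0\le V\le g$ on probability vectors. By independence,

$$
\mathbb EV(M_{t+1}p)\le V(Ap)+\sigma^2g\|p\|^2\le2g.
$$

Also $V(Ap)\le V(p)-\|p\|^2+r$, where $r=\max_i(A^{2T})_{ii}$.

Now $V(M_{t+1}p)$ increases in each $L_{i,t+1}$, while $(1+\Delta)^{-2}$ decreases. By Harris's inequality they are negatively correlated, so

$$
\mathbb E[V(p_{t+1})\mid p_t=p]\le V(p)+r-(1-17\sigma^2g)\|p\|^2\le V(p)+r-\tfrac12\|p\|^2.
$$

Summing over $t$ shows that the long-run average of $\mathbb E\|p_t\|^2$ is at most $2r$. By (2) and (9), $\rho\le2\sigma^2r$. ∎

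The *$d$-dimensional torus* is the network on $(\mathbb Z/m\mathbb Z)^d$ with self-reliance $1/2$ and equal weights on nearest neighbors.

**Theorem 2:** Let signals be binary of strength $\delta$.

(a) *Expanders.* Let $A$ be symmetric with $a_{ii}\ge1/2$, and let all eigenvalues but the top one have modulus at most $1-\gamma$. If $\delta^2\le\gamma/340$, then $\operatorname{eff}\le220/(\gamma n)$.

(b) *Dimension $d\ge3$.* There are $\delta_0(d),C_d>0$ such that the $d$-dimensional torus has $\operatorname{eff}\le C_d/n$ for $\delta\le\delta_0(d)$.

(c) *Planar grids.* Give each edge of the $m\times m$ square grid weight $1/8$, and put the remaining weight on the diagonal. There are $c,\delta_0>0$ such that $\operatorname{eff}\le e^{-c/\delta^2}$ for $\delta\le\delta_0$ and all $m$ sufficiently large in terms of $\delta$.

(d) *An opinion leader.* If $a_{i1}\ge w>0$ for all $i$, including $i=1$, and $\delta\le w^2/8$, then $\operatorname{eff}\le42/(w^4n)$.

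*Proof:* In (a)–(c), Propositions 3 and 4 give $\operatorname{eff}\le110\max_i(A^{2T})_{ii}$ whenever $\delta^2g\le1/170$.

In (a), $(A^{2k})_{ii}\le1/n+(1-\gamma)^{2k}$. With $T=n$ this gives $g\le2/\gamma$ and $(A^{2T})_{ii}\le2/(\gamma n)$.

On the torus, the standard Fourier estimate is $(A^{2k})_{ij}\le C((k+1)^{-d/2}+1/n)$, with $C$ depending on $d$. For $d\ge3$, take $T=n$ to obtain (b).

The walk in (c) is the image, under reflection in both coordinates, of the walk on the two-dimensional torus of side $2m$. It therefore obeys the same estimate with $d=2$. Take $T=\lceil e^{2c/\delta^2}\rceil\le n$. Then $g\le C(2+\log T)$ and $(A^{2T})_{ii}\le2C/T$, which proves (c) for small $c$ and $\delta_0$.

For (d), let $Q$ give the signals of agent 1 mean $(1+7/w^2)\delta$, and leave all others as under $\theta'$. By (7),

$$
\mathbb E_QL_{1,t}\le1-14\delta^2/w^2,\qquad \mathbb E_QL_{i,t}\le1+5\delta^2\quad(i\ne1).
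$$

Let $\bar M=\mathbb E_QM_t$, and define $v_1=1-9\delta^2/w>0$ and $v_i=1$ for $i\ne1$. Then $(\bar Mv)_i\le1+5\delta^2-9\delta^2$ for $i\ne1$, and

$$
(\bar Mv)_1\le1-14\delta^2/w\le(1-4\delta^2)v_1.
$$

So $\bar Mv\le(1-4\delta^2)v$, and (6) gives $\mathbb E_Qx_{i,t}=O(e^{-4\delta^2t})$. By [1, Proposition 3], $\rho\le\sum_i\pi_ia_{ii}\mathcal I_i\le3\delta^2$. Hence (5) applies, and (7) yields $J\le83\delta^2/w^4$. ∎

Call a class of graphs *efficient* if, for binary signals of every fixed strength, the efficiency is bounded away from zero over all symmetric networks on these graphs with self-reliances at least $1/2$.

**Corollary 2:** A minor-closed class of graphs is efficient if and only if it is not the class of all graphs.

*Proof:* A proper minor-closed class excludes some $K_h$, so Theorem 1 applies. Complete networks with self-reliance $1/2$ and equal weights satisfy Theorem 2(a) with $\gamma=1/2$. ∎

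Proposition 4 also corrects a claim in [1], that the upper bound $\sum_i\pi_ia_{ii}\mathcal I_i$ on $\rho$ becomes tight for weak signals. On the complete networks just described, that bound is at least $\delta^2$, whereas $\rho\le40\delta^2/n$ for all small $\delta$. The expansion in the appendix of [1] matches first derivatives at a point where both vanish, so it does not determine the leading term.

### C. Full Efficiency

So far the weights were fixed and the signals could be arbitrarily weak. A designer who adapts the weights to the signals can remove almost all of the loss.

**Theorem 3:**

(a) Fix a strongly connected directed graph, the likelihoods, and the ordered pair $(\theta,\theta')$. The supremum of $\operatorname{eff}$ over networks with this graph equals one.

(b) Fix a likelihood function common to all agents, an integer $k$, and $\eta>0$. There is $\epsilon>0$ such that $\operatorname{eff}\ge1-\eta$ for every network, of any size, in which each agent has at most $k$ neighbors and self-reliance at least $1-\epsilon$.

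*Proof:* (a) Let agent 1 have the largest information, and let $d(i)$ be the number of steps her opinion needs to reach $i$. Each $i\ne1$ has a neighbor $j(i)$ with $d(j(i))=d(i)-1$. Define $A^0$ by $a^0_{ii}=e^{\mathcal I_i-\mathcal I_1}$, with the remaining weight of $i$ placed on $j(i)$. Let $A^\epsilon=(1-\epsilon)A^0+\epsilon A'$, where $A'$ is any network with the given graph.

Multiply the $(i,j)$ entry of the corresponding matrix $M_t$ by $\epsilon^{(d(i)-d(j))/n}$. This is a diagonal conjugation, so it preserves $\rho$. As $\epsilon\to0$, the conjugated matrices converge to $\operatorname{diag}(a^0_{ii}L_{i,t})$, whose Lyapunov exponent is

$$
\max_i(\log a^0_{ii}-\mathcal I_i)=-\mathcal I_1.
$$

By (2), the exponent is an infimum of continuous functions of the entries, hence upper semicontinuous. Therefore $\liminf_{\epsilon\to0}\rho\ge\mathcal I_1$, and (3) gives

$$
\liminf_{\epsilon\to0}J\ge n\mathcal I_1+\sum_i(\mathcal I_i-\mathcal I_1)=\mathcal I_{\rm soc}.
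$$

(b) Let $s\in(0,1)$. Expand a row sum of $M_t\cdots M_1$ over paths and use subadditivity of $u\mapsto u^s$. The $s$th moment of the row sum is then at most $(\mathbb E^\theta L^s+k\epsilon^s)^t$. By Jensen's inequality and (3),

$$
J/n\ge-s^{-1}\log(\mathbb E^\theta L^s+k\epsilon^s)+\log(1-\epsilon).
$$

The right side does not depend on the network. It tends to the common value of $\mathcal I_i$ when first $\epsilon\to0$ and then $s\to0$. ∎

## VII. Conclusion

With conditionally independent signals, linear averaging can make beliefs far more reliable than their size suggests. In a balanced undirected network that excludes a fixed minor, with self-reliances and signal strengths bounded below, one agent's belief has a Chernoff–Stein exponent proportional to the population. With weak binary signals, rapid mixing or a common opinion leader destroys this gain. For sensor networks, planar communication therefore suffices for the optimal order of the exponent, and tuned weights approach the optimal constant.

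We have not bounded the time needed to reach the asymptotic regime, which may grow with $n$. Our positive results concern optimized thresholds and sequential stopping. They make no claim about an agent who picks the state she finds more likely at a fixed time. Correlated signals and the best constant in Theorem 1 remain open.

## Appendix

### A. Proof of Lemma 1

Put $\beta=\delta/2$ and $H=\sum_{j=1}^N1/j\ge\log(N+1)$. Taking $t=0$ in (8) shows that $\Gamma\ge1$, so

$$
\beta^2H\ge(2\Gamma)^5(9/a)^6,\qquad aH\ge10,\qquad N>16/a. \tag{10}
$$

Suppose that $\rho<1/N$. We work with a horizon $T\to\infty$. Steps 1 and 2 show that slow learning forces a large family of random walk paths to intersect rarely. Steps 3–5 show that (8) forbids this.

*Step 1: Gaussian replacement.* Let $g=(g_{t,i})$ be independent standard Gaussians. For $s>0$, let $Z_s(g)$ be obtained from $\pi M_1\cdots M_T\mathbf 1$ by replacing each diagonal entry $a_{ii}L_{i,t}$ with

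$$
a_{ii}+a\big(e^{sg_{t,i}-s^2/2}-1\big).
$$

We claim that

$$
\varphi:=-\mathbb E\log Z_\delta\le-\mathbb E^\theta\log(\pi M_1\cdots M_T\mathbf 1)=\rho T+o(T). \tag{11}
$$

Replace the entries one at a time, as in Lindeberg's method. The product is affine in each entry, with nonnegative coefficients. Given the other entries, its values before and after one replacement are therefore a common positive factor times $1+u(L-1)$ and $1+u'(\Lambda-1)$, respectively. Here $\Lambda=e^{\delta g_{t,i}-\delta^2/2}$ and $0\le u'=ua/a_{ii}\le u\le1$.

The quantity $-\mathbb E^\theta\log(1+u(L-1))$ is the divergence of $\ell_i(\cdot|\theta)$ from $(1-u)\ell_i(\cdot|\theta)+u\ell_i(\cdot|\theta')$. By Pinsker's inequality it is at least $2u^2\delta^2$. On the other hand, $-\log y\le1/y-1$ and convexity of $1/y$ give

$$
\begin{aligned}
-\mathbb E\log(1+u'(\Lambda-1))&\le u'^2\,\mathbb E\frac{(\Lambda-1)^2}{1+u'(\Lambda-1)}\\
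&\le u'^2\,\mathbb E\big[(\Lambda-1)^2(1-u'+u'/\Lambda)\big]\\
&=u'^2(e^{\delta^2}-1)\le2u^2\delta^2.
\end{aligned}
$$

This proves (11).

Next, start a walk $X$ from $\pi$. Each step is *marked* with probability $a$, independently of the past. On a marked step the walk stays put, and otherwise it moves according to $(A-a\,\mathrm{Id})/(1-a)$. Thus $X$ has transition matrix $A$. Let

$$
V=\{(t,X_t):1\le t\le T,\ t\text{ marked}\},
$$

and write $\mathsf P,\mathsf E$ for probability and expectation over walks. Expanding the matrix product gives

$$
Z_s(g)=\mathsf E\exp\big(s\langle\mathbf 1_V,g\rangle-s^2|V|/2\big).
$$

Hence $Z_s$ is the density of $g+s\mathbf 1_V$ with respect to the standard Gaussian law. This is the randomized shift viewpoint of [20].

*Step 2: Paths that rarely intersect.* The set $\mathcal K=\{Z_\beta\le2\}$ is convex, and by Markov's inequality it has Gaussian measure at least $1/2$. Let $\psi(v)=\mathbb P(g+v\in\mathcal K)$. Marginals of log-concave functions are log-concave (Prékopa [21]), so $\psi$ is log-concave.

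Since $\delta=2\beta$, the number $\varphi$ is the divergence of the law of $g$ from that of $g+2\beta\mathbf 1_V$. Applying (4) to $\mathcal K$ gives

$$
\mathsf E\,\psi(2\beta\mathbf 1_V)\ge2\eta,\qquad\text{where }\eta=e^{-2\varphi}/8.
$$

As $\psi\le1$, the family $\mathcal G=\{V:\psi(2\beta\mathbf 1_V)\ge\eta\}$ has $\mathsf P(\mathcal G)\ge\eta$.

Let $V'$ be an independent copy of $V$. Completing the square gives

$$
\mathsf E\big[e^{\beta^2|V\cap V'|}\psi(\beta\mathbf 1_V+\beta\mathbf 1_{V'})\big]=\mathbb E\big[Z_\beta^2\mathbf 1_{\mathcal K}\big]\le2.
$$

If $V,V'\in\mathcal G$, log-concavity at the midpoint gives $\psi(\beta\mathbf 1_V+\beta\mathbf 1_{V'})\ge\eta$.

Below, $U$ ranges over the nonempty sets $\{(t_0,i_0),\dots,(t_k,i_k)\}$ with $1\le t_0<\dots<t_k\le T$. Put $f(U)=\mathsf P(U\subseteq V,\ V\in\mathcal G)$. Since $\sum_{U\subseteq V\cap V'}\beta^{2|U|}\le e^{\beta^2|V\cap V'|}$, we obtain

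$$
\Sigma_1:=\sum_U\beta^{2|U|}f(U)^2\le2/\eta. \tag{12}
$$

Now set $\kappa=9/(aH)$ and $w(U)=\prod_{l=1}^k\kappa/(t_l-t_{l-1})$, and define

$$
\Sigma_2=\sum_Uw(U)f(U),\qquad\Sigma_3=\sum_Uw(U)^{6/5}\beta^{-2|U|/5}f(U)^{4/5}.
$$

Hölder's inequality with exponents $6$ and $6/5$ gives

$$
\Sigma_2^6\le\Sigma_1\Sigma_3^5. \tag{13}
$$

*Step 3: Upper bound on $\Sigma_3$.* Write $\Delta_l=t_l-t_{l-1}$. By the Markov property, $f(U)\le\prod_l(A^{\Delta_l-1})_{i_{l-1}i_l}$. For fixed times, (8) therefore bounds the sum of $f(U)^{4/5}$ over $i_0,\dots,i_k$ by $n\prod_l\Gamma\Delta_l^{1/5}$.

Insert the factor $e^{T/N}\prod_le^{-\Delta_l/N}\ge1$, and note that

$$
\sum_{\Delta\ge1}\frac{e^{-\Delta/N}}{\Delta}=-\log(1-e^{-1/N})\le\log(N+1)\le H.
$$

By (10), $\Gamma\kappa^{6/5}\beta^{-2/5}H\le1/2$. Summing over $t_0$, the gaps and $k$ gives

$$
\Sigma_3\le n\beta^{-2/5}Te^{T/N}\sum_{k\ge0}\big(\Gamma\kappa^{6/5}\beta^{-2/5}H\big)^k\le2n\beta^{-2/5}Te^{T/N}. \tag{14}
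$$

*Step 4: Lower bound on $\Sigma_2$.* We have $\Sigma_2=\mathsf E[\mathbf 1_{\mathcal G}W]$, where $W=\sum_{U\subseteq V}w(U)$. Let $s_1<\dots<s_R$ be the marked times. Suppose that $R\ge aT/2$ and $T\ge6N/a$.

Take an auxiliary stationary renewal process on $\mathbb Z$ with gap law $q(j)=1/(jH)$ for $1\le j\le N$. Its mean gap is $N/H$. Its trace on $\{1,\dots,R\}$ is nonempty, and equals a given set $\{r_0<\dots<r_k\}$ with probability at most $\prod_lq(r_l-r_{l-1})$. Hence $W$ is at least the expectation, over this trace, of

$$
\prod_{l=1}^k\frac{\kappa H(r_l-r_{l-1})}{s_{r_l}-s_{r_{l-1}}}.
$$

The points $r$ and $r+j$ are consecutive renewals with probability $q(j)H/N$. Jensen's inequality therefore gives

$$
\log W\ge\frac HN\sum_{j=1}^Nq(j)\sum_{r=1}^{R-j}\log\frac{\kappa Hj}{s_{r+j}-s_r}.
$$

We have $\sum_r(s_{r+j}-s_r)\le jT$ and $R-j\ge aT/3$. By Jensen's inequality again, each inner sum is at least

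$$
(R-j)\log\frac{\kappa H(R-j)}{T}\ge\frac{aT}3\log3.
$$

Thus $W\ge e^{aHT/(3N)}$ whenever $R\ge aT/2$.

The Chernoff bound gives $\mathsf P(R<aT/2)\le e^{-aT/8}$. By (10) we have $2\rho<a/8$, so by (11) this probability is at most $\eta/2$ for large $T$. Consequently

$$
\Sigma_2\ge\tfrac12\eta\,e^{aHT/(3N)}. \tag{15}
$$

*Step 5: Contradiction.* Substituting (12), (14) and (15) into (13) yields

$$
\eta^{-7}\ge\exp\big((2aH-5)T/N-o(T)\big).
$$

By (11), $\eta^{-7}\le e^{14\rho T+o(T)}$. Hence $14\rho\ge(2aH-5)/N\ge15/N$, which contradicts $\rho<1/N$. ∎

### B. Proof of Lemma 2

In this proof, constants $C$ depend only on $h$ and $b$. Let

$$
B_t(x,y)=\frac{\pi_x}{\min_j\pi_j}(A^t)_{xy}.
$$

This matrix is symmetric, has row sums at most $b$, and dominates $A^t$ entrywise. For a map $F$ from $\mathcal N$ to a Hilbert space, put

$$
\mathcal D_t(F)=\sum_{x,y}B_t(x,y)\|F(x)-F(y)\|^2.
$$

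The matrix $A$ is self-adjoint in $\ell^2(\pi)$, and $1-\lambda^t\le t(1-\lambda)$ on $[-1,1]$. Hence $\mathcal D_t\le t\mathcal D_1$.

**Claim:** For every $W\subseteq\mathcal N$ and integer $M\ge1$, there is a map $F$ with $\mathcal D_1(F)\le C|W|/M$ such that $\|F(x)-F(y)\|\ge1$ for all but at most $CM|W|$ pairs $(x,y)\in W^2$.

*The claim implies (8).* The case $t=0$ is trivial. For $t\ge1$ and $K\ge1$, let $B^K$ keep the entries of $B_t$ that are at most $1/(Kt)$, and set the others to zero. Apply the claim with $M=\lceil t\sqrt K\rceil$, and treat the exceptional pairs separately. For every $W$ this gives

$$
\mathbf 1_W^\top B^K\mathbf 1_W\le\frac{CM|W|}{Kt}+\mathcal D_t(F)\le CK^{-1/2}|W|.
$$

Let $f\ge0$ be a unit vector with level sets $W_s=\{f>s\}$, so that $\int_0^\infty2s|W_s|\,ds=1$. For $r<s$,

$$
\mathbf 1_{W_s}^\top B^K\mathbf 1_{W_r}\le\min\{CK^{-1/2}|W_r|,\ b|W_s|\}.
$$

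Use the first bound when $s\le K^{1/4}r$ and the second otherwise. Then

$$
f^\top B^Kf=2\iint_{0<r<s}\mathbf 1_{W_s}^\top B^K\mathbf 1_{W_r}\,dr\,ds\le(C+b)K^{-1/4}.
$$

Since $B^K$ is symmetric and nonnegative, $\|B^K\|\le CK^{-1/4}$.

Grouping the entries of $B_t$ dyadically gives the entrywise bound

$$
B_t^{\circ4/5}\le t^{1/5}B_t+\sum_{k\ge0}(2^{k+1}t)^{1/5}B^{2^k}.
$$

The right side has norm at most $Ct^{1/5}\big(1+\sum_k2^{k/5-k/4}\big)$. The series converges, so (8) holds.

*Proof of the claim for planar graphs.* We adapt the test function methods of Korevaar [13] and Spielman and Teng [14]. By Koebe's theorem [22], there are closed discs $D_x$ in the plane, with disjoint interiors, such that the discs of neighbors touch. Identify $x$ with the center of $D_x$, and let $r_x$ be its radius.

Put $W_1=W$. While $|W_j|>M$, choose a closed disc $O_j$ of least radius $R_j>0$ that contains more than $M$ points of $W_j$, and set $W_{j+1}=W_j\setminus O_j$. There are at most $|W|/M$ steps. Let $F_j$ be a $(1/R_j)$-Lipschitz function with values in $[0,1]$, equal to one on $O_j$ and to zero outside the concentric double $2O_j$. Set $F=(F_j)_j$.

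The disc $2O_j$ is covered by nine squares of side $4R_j/3$, each of circumradius less than $R_j$. By minimality, it contains at most $9M$ points of $W_j$. So a point removed at step $j$ is at $F$-distance at least one from all but $9M$ points of $W_j$. At most $M$ points are never removed. There are thus at most $18M|W|$ exceptional pairs.

It remains to bound the energy. Let $o_x$ be the oscillation of $F_j$ on $D_x$. Neighbors satisfy $|F_j(x)-F_j(y)|\le o_x+o_y$, so $\mathcal D_1(F_j)\le4b\sum_xo_x^2$. We have $o_x\le2r'_x/R_j$, where $r'_x=\min\{r_x,R_j/2\}$. If $o_x>0$, then $D_x$ meets $2O_j$, and therefore contains a disc of radius $r'_x$ that lies in $3O_j$. Comparing areas gives $\sum_xo_x^2\le36$. Hence $\mathcal D_1(F)\le144\,b|W|/M$.

*Proof of the claim for $K_h$-minor-free graphs.* We use two published facts about connected graphs with no $K_h$ minor.

1. If the graph has $m$ vertices and $C\le r\le m$, there are vertex weights $w\ge0$ with $\sum_vw_v^2\le Cm/r$ and the following property. In the path pseudometric with edge lengths $w_u+w_v$, every set of $r$ vertices has diameter at least one. This is a rescaled consequence of the spreading weights of Kelner, Lee, Price and Teng [15, Theorem 2.4 and Section 4]; see also [16, Section 2.3].

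2. For every path pseudometric $d$ on the graph and every $\Delta>0$, there is a $(C/\Delta)$-Lipschitz map $F$ into a Hilbert space with $\|F(x)-F(y)\|\ge1$ whenever $d(x,y)>\Delta$. This is Rao's single-scale embedding [23], built from the decompositions of Klein, Plotkin and Rao [24].

If $M\ge|W|$, take $F=0$. Otherwise attach $k$ new leaves to each vertex of $W$, where $k\ge n$ is large. This creates no $K_h$ minor, and the new graph has at most $2k|W|$ vertices. Fact 1 with $r=kM$ gives weights with $\sum_vw_v^2\le C|W|/M$, a bound independent of $k$. For large $k$, fewer than $k$ vertices therefore have weight above $1/10$. Let $d$ be the associated pseudometric.

Suppose that some $M+1$ points of $W$ formed a set of diameter at most $1/5$. Each would have weight at most $1/5$. At least $kM$ of their leaves would have weight at most $1/10$, and those leaves would form a set of diameter at most $4/5$. This contradicts Fact 1. So at most $M|W|$ pairs in $W^2$ have $d(x,y)\le1/10$.

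Apply Fact 2 to the original graph with $\Delta=1/10$. The resulting map separates all other pairs, and

$$
\mathcal D_1(F)\le C\sum_{x\ne y}B_1(x,y)(w_x+w_y)^2\le C|W|/M.
$$

This proves the claim and the lemma. ∎
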